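# APPROXIMATION THRESHOLDS FOR THE MINIMUM WEIGHT SPANNING STAR FOREST MODEL OF DIVERSITY MANAGEMENT WITH CONSTANT DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agra, Cardoso, Cerdeira, Miranda and Rocha proved that the Optimal Diversity Management Problem is NP-hard with constant option costs and constant demands. We study how well the problem with constant demands can be approximated. Suppose that the largest arc weight is at most $\Delta$ times the smallest. For every fixed rational $\Delta\ge 64$, the best ratio attainable in polynomial time is exactly $1+(\Delta-1)/e$, unless P = NP. In terms of the number $m$ of configurations, for every $\varepsilon>0$ a randomized polynomial algorithm attains the ratio $\varepsilon m/\log m$ for large $m$, and under the randomized Gap Exponential Time Hypothesis none attains $o(m/\log m)$. With $n$ options of constant cost, the best ratio is $\Theta(n)$ unless P = NP. The lower bounds hold with constant option costs, and the algorithms allow arbitrary positive option costs.

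**keywords:** p-median; star forest; approximation threshold

## 1. Introduction

This paper is about the quality that an efficient algorithm can guarantee for the *Optimal Diversity Management Problem* (ODMP). The problem comes from the car industry. It was formulated in [5, 6] and proved NP-hard in [5], and large instances were treated in [2, 4]. Agra, Cardoso, Cerdeira, Miranda and Rocha modelled it as a minimum weight spanning star forest problem. They showed that its decision version is NP-complete even with constant option costs and constant demands [2, Theorem 3.2]. That theorem concerns exact solutions, and it leaves open even the existence of an approximation scheme.

The closest approximation results known to us concern related problems. Karloff and Mihail [13] proved that view selection on a weighted partial order with $m$ elements cannot be approximated within $m^{1-\varepsilon}$ unless P = NP. For the non-metric $p$-median problem, the guarantees of [14, 18] require a logarithmic factor more than $p$ centers. The greedy algorithm collects a fraction $1-1/e$ of the best possible saving [8], but the saving can be much larger than the cost that remains.

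We strengthen the theorem of [2] in three ways, each with a matching algorithm. Demands are constant throughout, and all lower bounds hold with constant option costs.

i) Let the largest arc weight be at most $\Delta$ times the smallest. We give a deterministic polynomial algorithm with ratio $\max\{24,\,1+(\Delta-1)/e\}$. For every fixed rational $\Delta\ge2$, any constant ratio below $1+(\Delta-1)/e$ is NP-hard. This determines the threshold exactly for $\Delta\ge64$.

ii) For $m$ configurations and $1\le t\le m$, we give a randomized algorithm with ratio $1+20m/t$ whose running time is $2^{8t}$ times a polynomial. Every fixed positive multiple of $m/\log m$ is therefore attainable in polynomial time for large $m$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no ratio $o(m/\log m)$ is attainable.

iii) For $n$ options of constant cost, some ratio linear in $n$ is NP-hard, and the algorithm in i) attains $\max\{24,\,1+(n-1)/e\}$.

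Several ingredients come from earlier work. Reducing coverage problems to location problems follows Guha and Khuller [11], and polynomial gaps on partial orders appear in [13]. Here we realize both with distinct sets weighted only by cardinality. The rounding step is the pipage method of Ageev and Sviridenko [1]. Choosing between an LP rounding and a simpler solution was used for the maximum star forest problem in [7]. Covering centers by further centers is an idea from the asymmetric $p$-center problem [16], and moving optimal centers to a larger approximate solution is standard in metric clustering [12]. The main new steps are the case analysis in Theorem 5.1 and the reduction to $O(t)$ undecided configurations in Lemma 5.2 and Theorem 5.3.

Section 2 describes the problem and its parameters. Section 3 gives the model and proves the lower bounds. The algorithms are presented in Section 4 and analyzed in Section 5. Section 6 lists what remains open.

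## 2. Problem description

A manufacturer offers a set $N$ of $n$ *options*, each with a positive rational cost. A *configuration* is a subset $v$ of $N$, and its cost $c(v)$ is the total cost of its options. Customers order $m$ distinct configurations, of which only $p$ may be produced. Each order is filled with a produced configuration that contains it. The aim is to minimize the total cost of the options that are supplied without having been ordered.

**Conventions and parameters.**

(1) Demands are constant, and we take them equal to 1. When option costs are also constant, we take $c(v)=|v|$ and speak of *unit costs*. This is the setting of [2, Theorem 3.2].

(2) The *spread* of an instance is the largest of the differences $c(u)-c(v)$, over ordered configurations $u\supsetneq v$, divided by the smallest. With unit costs the spread is at most $n$.

(3) An algorithm has *ratio* $\alpha$ if it returns a feasible solution of cost at most $\alpha$ times the optimum. A randomized algorithm must do so with probability at least $1/2$, which can be increased by repetition. In asymptotic statements, a ratio that depends on $n$ or $m$ is required only for large values of that parameter. We write $\log$ for the logarithm to base 2.

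(4) The give-away percentage of [2] is the objective divided by a quantity that depends only on the instance. All our ratios therefore apply to it too.

## 3. Mathematical model and complexity

Let $V$ be the family of ordered configurations. For $u\supseteq v$ in $V$, put $d(u,v)=c(u)-c(v)$. The inclusion digraph has an arc $(u,v)$ of weight $d(u,v)$ whenever $u\supsetneq v$. Note that $d$ is additive along chains.

The set $S$ of centers of a spanning star forest must contain the set $M$ of maximal configurations. The lightest forest with centers $S\supseteq M$ has weight
$$w(S)=\sum_{v\in V}d(S,v),\qquad\text{where}\quad d(S,v)=\min\{d(u,v):u\in S,\ u\supseteq v\}.$$
A vertex attaining this minimum is a *nearest member of $S$ above $v$*. Additional centers never increase $w$, so the minimum weight of a spanning star forest with $p$ stars is
$$\mathrm{OPT}=\min\{w(S):M\subseteq S\subseteq V,\ |S|\le p\}.$$
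We assume $|M|\le p<m$ and write $q=m-p$ and $a^+=\max\{a,0\}$.

All the lower bounds come from one construction.

**Proposition 3.1.** *Let $(U,E)$ be an $f$-uniform hypergraph with $s$ vertices and $h\ge1$ distinct edges. Let $k\le s$, $R$ and $\theta$ be positive integers. In time polynomial in $s,h,R,\theta$ one can build a unit cost instance with*
$$n=s+R+\theta-1,\qquad m=1+s+Rh,\qquad p=k+1,$$
*whose arc weights are $f$, $\theta$ and $f+\theta$, and which has the following properties.*

*(a) If some $k$ vertices meet every edge, then $\mathrm{OPT}\le s\theta+fRh$.*

*(b) If every set of at most $k$ vertices misses at least $\gamma h$ edges, then $\mathrm{OPT}\ge f\,(Rh-k)^++\gamma\theta Rh$.*

*Proof.* Let $N$ be the disjoint union of $U$, a set $P$ of size $R$ and a set of size $\theta-1$. The configurations are $N$ itself and the sets
$$X_a=(U\cup P)\setminus\{a\}\quad(a\in U),\qquad Y_{I,j}=(U\cup P)\setminus(I\cup\{j\})\quad(I\in E,\ j\in P).$$
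They are distinct, and $|N|-|X_a|=\theta$ and $|X_a|-|Y_{I,j}|=f$. Apart from inclusions in $N$, the only strict inclusions are $Y_{I,j}\subset X_a$ with $a\in I$.

For (a), take as centers $N$ and the sets $X_a$ of the $k$ given vertices. Each $X_a$ contributes at most $\theta$ to the weight, and each $Y_{I,j}$ contributes $f$.

For (b), let $S\ni N$ have at most $k+1$ members. Form $T\subseteq U$ by taking $a$ for each $X_a\in S$ and one vertex of $I$ for each $Y_{I,j}\in S$. Then $|T|\le k$. If $T$ misses $I$, then $N$ is the only center containing $Y_{I,j}$, for every $j$. At least $(Rh-k)^+$ of the sets $Y_{I,j}$ are not centers, and each of these contributes at least $f$. At least $\gamma Rh$ of them contribute a further $\theta$. □

Suppose that a hypergraph has nonempty, possibly repeated, edges of size less than $f$. We can *pad* it to an $f$-uniform hypergraph with distinct edges by adding new private vertices to each edge. A private vertex can be exchanged for an original vertex of its edge. Hence padding does not change the largest number of edges met by at most $k$ vertices.

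We use two known results and one hypothesis.

**(F1)** For every $\eta>0$, given a hypergraph and an integer $k$, it is NP-hard to distinguish the case where some $k$ vertices meet all edges from the case where any $k$ vertices miss at least a fraction $1/e-\eta$ of the edges. This is Feige's maximum coverage theorem [10, Theorem 5.3 and its proof], with sets as vertices and elements as edges. We may assume that no edge is empty.

**(F2)** There are constants $\omega$ and $\gamma_0>0$ for which the following task is NP-hard [3, 17]. Given a 3-CNF formula in which each variable occurs in at most $\omega$ clauses, distinguish the case where it is satisfiable from the case where every assignment falsifies at least a fraction $\gamma_0$ of the clauses.

**Randomized Gap-ETH** [9, 15]. For some $\omega$ and some $\gamma_0,\delta_0>0$, no bounded-error randomized algorithm solves the task in (F2) in time $O(2^{\delta_0\nu})$, where $\nu$ is the number of variables. The hypothesis is often stated for formulas with $O(\nu)$ clauses. The expander reduction of [17] then bounds the occurrences with a linear increase in size.

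**Theorem 3.2.** *The following hold for constant demands and unit costs, even when there is one maximal configuration and no chain of four configurations.*

*(a) For every rational $\Delta\ge2$ and every $\varepsilon>0$, attaining the ratio $1+(\Delta-1)/e-\varepsilon$ on instances of spread at most $\Delta$ is NP-hard.*

*(b) For some constant $c_0>0$, attaining the ratio $c_0n$ is NP-hard. So is attaining the ratio $m^{1-\varepsilon}$, for every $\varepsilon\in(0,1)$.*

*(c) Under randomized Gap-ETH, no randomized polynomial algorithm has ratio $o(m/\log m)$.*

*Proof.* (a) Fix a small rational $\eta>0$ and take an instance of (F1). Pad it using the least integer $f\ge1/\eta$ that exceeds all edge sizes. Apply Proposition 3.1 with
$$\theta=\lfloor(\Delta-1)f\rfloor,\qquad R=\lceil s\theta/\eta\rceil.$$
Since $\theta\ge f$, the spread is $1+\theta/f\le\Delta$. Also $\theta/f\ge\Delta-1-\eta$ and $k\le s\theta\le\eta R$. In the two cases of (F1) we obtain, respectively,
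$$\frac{\mathrm{OPT}}{fRh}\le1+\eta\qquad\text{and}\qquad\frac{\mathrm{OPT}}{fRh}\ge1-\eta+\Big(\frac1e-\eta\Big)(\Delta-1-\eta).$$
The quotient of these bounds tends to $1+(\Delta-1)/e$ as $\eta\to0$.

(b) Take a formula as in (F2), with $\nu$ variables, all of which occur, and $\mu$ clauses. Form a hypergraph on the $2\nu$ literals whose edges are the clauses and the $\nu$ pairs of opposite literals, and put $k=\nu$. The number of edges is $h=\mu+\nu$, so $h\le4\mu$ and $h\le(\omega+1)\nu$. The true literals of a satisfying assignment meet every edge.

Suppose instead that every assignment falsifies at least $\gamma_0\mu$ clauses. Let a set $T$ of at most $\nu$ literals miss $j$ edges. At most $j$ variables have no literal in $T$. As $|T|\le\nu$, at most $j$ variables have both literals in $T$.

Choose an assignment that agrees with $T$ on each variable having exactly one literal in $T$. A falsified clause is missed by $T$ or contains a variable with both literals in $T$. Therefore $j+\omega j\ge\gamma_0\mu$, which gives $j\ge\gamma h$ with $\gamma=\gamma_0/(4(\omega+1))$.

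Pad with $f=4$, so that $s\le4h$, and apply Proposition 3.1 with $\theta=R\ge h$. Then $n\le6R$ and $R\le m\le6Rh$. We have $\mathrm{OPT}\le8Rh$ in the satisfiable case and $\mathrm{OPT}\ge\gamma R^2h$ in the other. The quotient of these bounds is
$$\frac{\gamma R}{8}\ \ge\ \max\Big\{\frac{\gamma n}{48},\ \frac{\gamma m}{48h}\Big\}.\tag{3.1}$$
Taking $R=h$ proves the first claim for any $c_0<\gamma/48$. Taking $R=h^i$, with a fixed integer $i>1/\varepsilon$, gives $h\le m^{1/i}$ and proves the second.

(c) Use the same construction, with the constants of Gap-ETH and with $R=2^{\lceil\eta h\rceil}$ for a fixed rational $\eta>0$. For large $h$ we have $R\ge h$. Since $\log m\ge\eta h$, the gap (3.1) is at least $(\gamma\eta/48)\,m/\log m$. An algorithm with ratio $o(m/\log m)$ therefore separates the two cases for all large formulas.

If the algorithm is polynomial, the whole procedure takes time $2^{O(\eta h)}$ for large $h$, with an implied constant independent of $\eta$. As $h\le(\omega+1)\nu$, a small enough $\eta$ contradicts the hypothesis. □

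## 4. Optimization techniques

From now on, option costs are arbitrary and positive. We scale them so that the smallest arc weight is 1, and we write $\Delta$ for the largest.

The usual analysis of the greedy algorithm or of LP rounding loses $\Delta/e$ for every non-maximal vertex. An optimal forest pays only for its $q$ leaves, and $q$ may be much smaller than the number of these vertices. Our algorithms overcome this by using transitivity. If each vertex of a chain has a slightly more expensive vertex above it, then random rounding has repeated chances to open a center close to the bottom of the chain.

For $r\ge0$, let
$$B(v,r)=\{u\in V:u\supseteq v,\ d(u,v)\le r\}.$$
Write $x(T)=\sum_{u\in T}x_u$. A vector $x\in[0,1]^V$ is *admissible* if it equals 1 on $M$. For such a vector, let $S_x$ contain each vertex $u$ independently with probability $x_u$, and put $W(x)=\mathbb E\,w(S_x)$. Then
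$$\mathbb E\,d(S_x,v)=\int_0^\infty\prod_{u\in B(v,r)}(1-x_u)\,dr.\tag{4.1}$$
The integrand is a step function with at most $m$ pieces. It vanishes for $r\ge\Delta$, because the ball then meets $M$. In particular, $W(x)$ can be computed in polynomial time.

**Lemma 4.1** (pipage rounding [1]). *Given a rational admissible $x$ with $x(V)\le p$, one can find in polynomial time a set $S$ of size $p$ that contains $\{v:x_v=1\}$ and satisfies $w(S)\le W(x)$.*

*Proof.* Raise coordinates until $x(V)=p$. By (4.1), this does not increase $W$. If $x$ is not integral, it has at least two fractional coordinates. Add $\xi$ to one and subtract $\xi$ from the other. Each product in (4.1) is then a polynomial in $\xi$ of degree at most two, whose coefficient of $\xi^2$ is nonpositive. So $W$ is concave in $\xi$.

One endpoint of the feasible interval for $\xi$ therefore has no larger value of $W$, and it has fewer fractional coordinates. After at most $m$ such steps the vector is integral. The steps preserve a common denominator of the coordinates. □

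To *round* a vector will mean to apply Lemma 4.1.

**Lemma 4.2.** *Let $x$ be admissible, let $a,\sigma\ge0$, and let $T_0,\dots,T_j$ be pairwise disjoint sets with $T_i\subseteq B(v,a+i\sigma)$. Suppose that $S_x$ misses each $T_i$ with probability at most $\beta<1$ and always meets $T_j$. Then*
$$\mathbb E\,d(S_x,v)\le a+\sigma\,\frac{\beta}{1-\beta}.$$

*Proof.* Let $I$ be the first index for which $S_x$ meets $T_I$. Then $d(S_x,v)\le a+I\sigma$. The sets are disjoint, so independence gives $\Pr[I\ge i]\le\beta^i$. Summing over $i\ge1$ gives $\mathbb E\,I\le\beta/(1-\beta)$. □

For $v\notin M$, fix a cheapest vertex $\pi(v)$ that strictly contains $v$, and put $\ell(v)=d(\pi(v),v)$. Put $\ell(v)=\infty$ for $v\in M$. For $r>0$, define
$$L_r=\{v:\ell(v)\le r\},\qquad H_r=V\setminus L_r.$$
A *fractional $r$-cover* is a vector $z\in[0,1]^V$ with $z(B(v,r))\ge1$ for all $v$. If $v\in H_r$, then $B(v,r)=\{v\}$. Hence every fractional $r$-cover equals 1 on $H_r$ and is admissible.

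The next lemma shows that a cover can be scaled down on $L_r$ at a price that does not depend on $\Delta$.

**Lemma 4.3.** *Let $z$ be a fractional $r$-cover and let $0<\kappa\le1$. Let $x$ equal 1 on $H_r$ and $\kappa z$ on $L_r$. Then every $v\in V$ satisfies*
$$\mathbb E\,d(S_x,v)\le r\Big(1+\frac{2}{e^\kappa-1}\Big).$$

*Proof.* Put $v_0=v$. Given $v_i$, stop if $B(v_i,r)$ meets $H_r$. Otherwise, let $v_{i+1}$ be the first of $\pi(v_i),\pi^2(v_i),\dots$ that lies outside $B(v_i,r)$. This vertex exists, because the ball is contained in $L_r$ and $\pi$ strictly increases cost. The last step has weight at most $r$, so
$$r<d(v_{i+1},v_i)\le2r.$$
Costs increase, so the process stops at some $v_j$.

Put $T_i=B(v_i,r)$. The costs of its members lie in $[c(v_i),c(v_i)+r]$, so these sets are pairwise disjoint. Also $T_i\subseteq B(v,r+2ri)$. The set $T_j$ meets $H_r$, so $S_x$ always meets it. For $i<j$ we have $T_i\subseteq L_r$, and $S_x$ misses $T_i$ with probability at most $e^{-\kappa z(T_i)}\le e^{-\kappa}$. Apply Lemma 4.2 with $a=r$, $\sigma=2r$ and $\beta=e^{-\kappa}$. □

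The first algorithm uses the linear relaxation of the $p$-median model, written as
$$\lambda=\min\Big\{\sum_{v\in V}\lambda_v(y):\ y\text{ admissible},\ y(V)=p\Big\},\qquad\lambda_v(y)=\int_0^\infty\big(1-y(B(v,r))\big)^+dr.\tag{4.2}$$
With one auxiliary variable for each piece of each integrand, this is a linear program of polynomial size. Its objective equals $w(S)$ at the indicator vector of $S$, so $\lambda\le\mathrm{OPT}$.

**Three-Rounding Algorithm:** Compute an optimal solution $y$ of (4.2). Put $L=L_6$, $H=H_6$ and
$$k=p-|H|,\qquad\delta_v=\big(1-y(B(v,6))\big)^+,\qquad b=\delta(V),\qquad z=y+\delta.$$
Round $y$. If $k>0$, also round the vectors $x'$ and $x''$ that equal 1 on $H$ and are given on $L$ by
$$x'_v=\frac{k}{|L|},\qquad x''_v=\frac{k}{k+b}\,z_v.$$
Return the lightest set obtained.

These vectors can be rounded. Since $\delta_v\le1-y_v$ and $y(B(v,6))+\delta_v\ge1$, the vector $z$ is a fractional 6-cover. Hence $z(L)=p+b-|H|=k+b$. Also $|L|=k+q$. So $x'$ and $x''$ are admissible and have coordinate sum $p$.

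The second algorithm fixes all but at most $t$ centers in advance and searches for the others in a small random set.

**Sample-and-Search Algorithm:** The input includes an integer $t$ with $1\le t\le m$. Let $K$ consist of the $\min\{q+t,\,m-|M|\}$ non-maximal vertices with the smallest values of $\ell$, with ties broken arbitrarily. Put $J=V\setminus K$, so that $M\subseteq J$ and $|J|=\max\{p-t,|M|\}$.

For each $r=2^i/t$ with $i=0,\dots,\lceil\log(m\Delta)\rceil$, use linear programming to find a fractional $r$-cover $z$ that minimizes $z(V)$. Skip this $r$ if $z(V)>p+t$. Otherwise perform one of two steps.

*Scaling step.* If $p-|H_r|\ge t$, round the vector equal to 1 on $H_r$ and to $z/2$ on $L_r$.

*Search step.* If $p-|H_r|<t$, draw $C=S_z$. If $|C\setminus J|\le8t$, evaluate every set $S$ with $J\subseteq S\subseteq C$ and $|S|\le p$.

Return the lightest set found, or $M$ if none was found.

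In the scaling step we have $z(L_r)\le p+t-|H_r|\le2(p-|H_r|)$. The vector being rounded therefore has coordinate sum at most $p$.

## 5. Performance guarantees

**Theorem 5.1.** *For constant demands, arbitrary positive option costs and spread $\Delta$, the Three-Rounding Algorithm runs in deterministic polynomial time and returns $p$ centers of weight at most*
$$\max\Big\{24,\ 1+\frac{\Delta-1}{e}\Big\}\,\lambda.$$

*Proof.* The running time follows from Lemma 4.1 and linear programming. By the same lemma, it is enough to bound one of $W(y)$, $W(x')$ and $W(x'')$.

We have $B(v,r)=\{v\}$ for $r<1$, and $B(v,r)\subseteq B(v,6)$ for $1\le r\le6$. Hence $\lambda_v(y)\ge1-y_v+5\delta_v$. Summing over $v$ gives
$$\lambda\ge q+5b.\tag{5.1}$$

For every $a\ge0$,
$$e^{-a}\le\frac1e+\Big(1-\frac1e\Big)(1-a)^+,$$
by convexity on $[0,1]$ and monotonicity beyond it. The product in (4.1) for the vector $y$ is at most $e^{-y(B(v,r))}$, and it vanishes for $r\ge\Delta$. Therefore
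$$\mathbb E\,d(S_y,v)\le\frac\Delta e+\Big(1-\frac1e\Big)\lambda_v(y).$$
We use this bound for the $k+q$ vertices of $L$. For $v\in H$ we have $\delta_v=1-y_v$, and we use $\mathbb E\,d(S_y,v)\le\Delta\delta_v$. Together these give
$$W(y)\le\Big(1-\frac1e\Big)\lambda+\frac\Delta e\,(q+k+eb).\tag{5.2}$$

*Case 1: $k\le(5-e)b$.* By (5.1), $q+k+eb\le q+5b\le\lambda$. So (5.2) gives $W(y)\le(1+(\Delta-1)/e)\lambda$.

*Case 2: $k\ge q/3$.* Here $k>0$. For $v\in L$, follow $v,\pi(v),\pi^2(v),\dots$ up to the first vertex of $H$. Every step has weight at most 6. Apply Lemma 4.2 to $x'$ and these singletons, with $a=0$, $\sigma=6$ and $\beta=q/(k+q)$. It gives $\mathbb E\,d(S_{x'},v)\le6q/k$. The vertices of $H$ contribute nothing, so
$$W(x')\le(k+q)\,\frac{6q}{k}\le24q\le24\lambda.$$

*Case 3: $(5-e)b<k<q/3$.* Again $k>0$, and
$$\kappa:=\frac{k}{k+b}>\frac{5-e}{6-e}>0.695>\ln2.$$
Lemma 4.3 with $r=6$ gives $\mathbb E\,d(S_{x''},v)\le18$ for every $v\in L$. The vertices of $H$ contribute nothing, so
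$$W(x'')\le18(k+q)\le24q\le24\lambda.$$

At least one of the three cases applies. □

For the second algorithm, we first show that fixing the centers in $J$ costs little.

**Lemma 5.2.** *There is a set $S_1\supseteq J$ with $|S_1|=p$ and $w(S_1)\le(1+2m/t)\,\mathrm{OPT}$.*

*Proof.* Let $S^*$ be an optimal set of size $p$. If $J=M$, take $S_1=S^*$. Otherwise $|J|=p-t$. Let $\tau=\max_{v\in K}\ell(v)$, so that $\ell\ge\tau$ on $J$. Put
$$D=\{v:d(S^*,v)\ge\tau\},\qquad g=|D|,\qquad S'=S^*\cup D.$$
Then $g\tau\le\mathrm{OPT}$ and $|S'|=p+g$, and $d(S',v)<\tau$ for all $v$. A vertex $v\in J\setminus S^*$ has $d(S^*,v)\ge\ell(v)\ge\tau$. Thus $J\subseteq S'$ and $|S'\cap K|=t+g$.

Let $x$ equal 1 on $J$, $t/(t+g)$ on $S'\cap K$, and 0 elsewhere. This vector is admissible and $x(V)=p$.

Given $v$, let $v_0$ be a nearest member of $S'$ above $v$. While $v_i\in K$, let $v_{i+1}$ be a nearest member of $S'$ above $\pi(v_i)$. This is a strictly increasing chain in $S'$. Its steps have weight at most $2\tau$, and it ends in $J$. Apply Lemma 4.2 to its singletons, with $a=d(S',v)$, $\sigma=2\tau$ and $\beta=g/(t+g)$. We obtain
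$$\mathbb E\,d(S_x,v)\le d(S',v)+\frac{2\tau g}{t}\le d(S^*,v)+\frac{2\,\mathrm{OPT}}{t}.$$
Sum over $v$ and apply Lemma 4.1. □

**Theorem 5.3.** *For constant demands, arbitrary positive option costs and $1\le t\le m$, the Sample-and-Search Algorithm runs in time $2^{8t}$ times a polynomial in the input size. With probability at least $1/2$, its output has weight at most $(1+20m/t)\,\mathrm{OPT}$.*

*Proof.* There are polynomially many values of $r$, and each search step examines at most $2^{8t}$ sets. This gives the running time.

Since $1\le\mathrm{OPT}\le m\Delta$, one of the values tried satisfies
$$\mathrm{OPT}/t\le r<2\,\mathrm{OPT}/t.$$
Fix this $r$ and an optimal set $S^*$. At most $\mathrm{OPT}/r\le t$ vertices have $d(S^*,v)>r$. Adding them to $S^*$ gives a set whose indicator vector is a fractional $r$-cover. Hence $z(V)\le p+t$, and this $r$ is not skipped.

If the scaling step is performed, Lemma 4.3 with $\kappa=1/2$ and Lemma 4.1 give a set of weight at most
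$$mr\Big(1+\frac2{\sqrt e-1}\Big)\le5mr\le\frac{10m}{t}\,\mathrm{OPT}.$$

Suppose that the search step is performed. Then $|L_r|=q+p-|H_r|<q+t$. By the choice of $K$ we have $L_r\subseteq K$, and so $J\subseteq H_r\subseteq C$. Moreover,
$$\mathbb E\,|C\setminus J|=z(V)-|J|\le(p+t)-(p-t)=2t.$$

Fix $S_1$ as in Lemma 5.2, and let $\phi(v)$ be a nearest member of $S_1$ above $v$. Neither depends on the random set $C$. Put
$$\Gamma=\sum_{v\in V}d(C,\phi(v)).$$
Lemma 4.3 with $\kappa=1$ applies to every vertex, and in particular to each $\phi(v)$. Therefore
$$\mathbb E\,\Gamma\le mr\Big(1+\frac2{e-1}\Big)\le\frac94\,mr.$$
By Markov's inequality, with probability at least $1/2$ we have both $|C\setminus J|\le8t$ and $\Gamma\le9mr$.

In that event, replace each member of $S_1$ by a nearest member of $C$ above it. The members of $J$ stay in place. The resulting set $S_2$ satisfies $J\subseteq S_2\subseteq C$ and $|S_2|\le p$, so the algorithm evaluates it. Since $d$ is additive along chains,
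$$w(S_2)\le w(S_1)+\Gamma\le\Big(1+\frac{2m}t+\frac{18m}t\Big)\mathrm{OPT}.\qquad\square$$

**Corollary 5.4.** *Consider the ODMP with constant demands. Statements (a) and (b) hold both for unit costs and for arbitrary positive option costs.*

*(a) Fix a rational $\Delta\ge64$. On instances of spread at most $\Delta$, the ratio $1+(\Delta-1)/e$ is attainable in deterministic polynomial time. No smaller constant ratio is, unless P = NP.*

*(b) For every $\varepsilon>0$, the ratio $\varepsilon m/\log m$ is attainable in randomized polynomial time for large $m$. Under randomized Gap-ETH, no ratio $o(m/\log m)$ is.*

*(c) With unit costs, the best ratio attainable in deterministic polynomial time, as a function of $n$, is $\Theta(n)$ unless P = NP.*

*Proof.* The lower bounds are in Theorem 3.2. For the upper bound in (a), use Theorem 5.1 and $1+63/e>24$. For (c), use the same theorem and the fact that the spread is at most $n$. For (b), apply Theorem 5.3 with $t=\lceil(40/\varepsilon)\log m\rceil$. For large $m$ we have $t\le m$ and $1+20m/t\le\varepsilon m/\log m$, while $2^{8t}=m^{O(1/\varepsilon)}$. □

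## 6. Conclusions

With constant demands, restricting to constant option costs does not make the ODMP easier to approximate. Under the stated complexity assumptions, the thresholds in terms of a spread of at least 64, and in terms of the number of configurations, are the same as for arbitrary positive costs. The Three-Rounding Algorithm also computes the lower bound $\lambda$, so it certifies the quality of its own output.

The results have limits. The exact threshold is not determined for small spreads, and both algorithms rely on constant demands. The guarantees concern the worst case, and we have run no computational experiments. Three questions remain.

- Is $1+(\Delta-1)/e$ the threshold for every $\Delta\ge2$? The lower bound holds throughout this range, but the constant 24 in Theorem 5.1 prevents a match for small $\Delta$.
- Is the same ratio attainable with arbitrary demands?
- With unit costs, what is the best constant in the ratio $\Theta(n)$? Unless P = NP, it is positive and at most $1/e$.

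## References

[1] A. A. Ageev, M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *Journal of Combinatorial Optimization* **8**(3), 307–328, 2004.

[2] A. Agra, D. M. Cardoso, J. O. Cerdeira, M. Miranda, E. Rocha, "The minimum weight spanning star forest model of the optimal diversity management problem," manuscript, February 2007.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM* **45**(3), 501–555, 1998.

[4] P. Avella, M. Boccia, C. Di Martino, G. Oliviero, A. Sforza, I. Vasil'ev, "A decomposition approach for a very large scale optimal diversity management problem," *4OR* **3**(1), 23–37, 2005.

[5] O. Briant, "Étude théorique et numérique du problème de la gestion de la diversité," PhD thesis, Institut National Polytechnique de Grenoble, 2000.

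[6] O. Briant, D. Naddef, "The optimal diversity management problem," *Operations Research* **52**(4), 515–526, 2004.

[7] N. Chen, R. Engelberg, C. T. Nguyen, P. Raghavendra, A. Rudra, G. Singh, "Improved approximation algorithms for the spanning star forest problem," *Algorithmica* **65**(3), 498–516, 2013.

[8] G. Cornuéjols, M. L. Fisher, G. L. Nemhauser, "Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms," *Management Science* **23**(8), 789–810, 1977.

[9] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," *Electronic Colloquium on Computational Complexity*, TR16-128, 2016.

[10] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM* **45**(4), 634–652, 1998.

[11] S. Guha, S. Khuller, "Greedy strikes back: improved facility location algorithms," *Journal of Algorithms* **31**(1), 228–248, 1999.

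[12] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan, "Clustering data streams: theory and practice," *IEEE Transactions on Knowledge and Data Engineering* **15**(3), 515–528, 2003.

[13] H. Karloff, M. Mihail, "On the complexity of the view-selection problem," *Proceedings of PODS*, 167–173, 1999.

[14] J.-H. Lin, J. S. Vitter, "ε-approximations with minimum packing constraint violation," *Proceedings of STOC*, 771–782, 1992.

[15] P. Manurangsi, P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *Proceedings of ICALP*, 78:1–78:15, 2017.

[16] R. Panigrahy, S. Vishwanathan, "An O(log\* n) approximation algorithm for the asymmetric p-center problem," *Journal of Algorithms* **27**(2), 259–268, 1998.

[17] C. H. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes," *Journal of Computer and System Sciences* **43**(3), 425–440, 1991.

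[18] N. E. Young, "An improved approximation algorithm for k-Median," arXiv:2511.12230, 2025.
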